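\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tl}{\hat\theta_{\mathrm{TL}}}
\newcommand{\lr}{\hat\theta_{\mathrm{LR}}}
\newcommand{\dv}{\hat\theta_{\mathrm{DVCM}}}
\newcommand{\hS}{\hat\Sigma}

\title{A short proof of minimax optimality for transfer learning\\
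in the domain-varying coefficient model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a regression coefficient changes smoothly across domains, data from nearby
source domains can sharpen its estimate in a target domain. Chen and Mukherjee
determined the minimax rate of this problem and showed that it is attained by a
local polynomial pilot followed by ridge fine-tuning. We give a short,
self-contained proof of both the upper and the lower bound, for the same
estimator, bandwidth and range of penalties. The pilot is controlled by two
inequalities valid for every design, the fine-tuning step by Pythagoras'
theorem, and the lower bound by one pair of hypotheses compared conditionally on
the design. No separate analysis of the regimes of the rate is needed. The
argument also allows data-dependent penalties, replaces an almost sure design
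condition by moment conditions, and gives the lower bound for arbitrary domain
sizes.
\end{abstract}

\section{Introduction}

A small target sample is often accompanied by larger samples from related
populations. Pooling them lowers the variance of an estimator but introduces
bias, and a basic question in transfer learning is how much can be gained once
both effects are counted. Chen and Mukherjee \cite{CM} study this question in
the linear \emph{domain-varying coefficient model} (DVCM)
\begin{equation}\label{eq:model}
Y_{ki}=X_{ki}^\top\theta(U_k)+\varepsilon_{ki},\qquad k=0,1,\dots,K.
\end{equation}
Domain $k$ has sample size $n_k$ and a real identifier $U_k$. The target
identifier is $U_0=u_0$, the $K$ source identifiers are scattered at scale
$\gamma$, and the $\mathbb R^p$-valued function $\theta$ has H\"older
smoothness $\beta$. Put $n=\sum_{k=0}^K n_k$. The main result of \cite{CM}
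(Theorems 3.6 and 3.9 there) says that the minimax squared error for
$\theta(u_0)$ has order
\begin{equation}\label{eq:rate}
r=n_0^{-1}\wedge R,\qquad
R=\max\Big\{(\gamma/K)^{2\beta},\ (\gamma/n)^{\frac{2\beta}{2\beta+1}},\ n^{-1}\Big\},
\end{equation}
and that a two-step estimator $\tl$ attains it.

The original proof follows the three terms of $R$ separately. For the upper
bound it develops four auxiliary lemmas, splits the sample space into three
events, weighs these events against each other in three growth regimes, and
then expands and compares mean squared error matrices. For the lower bound it
carries out three Kullback--Leibler calculations at three bandwidths. We show
that these divisions can be avoided. Our contributions are as follows.
\begin{enumerate}
\item \textbf{The pilot.} Whichever value the bandwidth takes, the bias is
controlled by the distance to the nearest source and the variance by a single
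binomial count. Averaging these two bounds gives $R$ directly.
\item \textbf{The fine-tuning step.} One deterministic inequality bounds the
error of $\tl$ by the standardized errors of its two inputs. It applies to
random penalties, and it gives the rate in probability without sample
splitting.
\item \textbf{The lower bound.} We use one bump, whose squared height is of
order $r$. With probability at least $1/2$, only $O(1/r)$ observations fall
under it, and these cannot determine its sign. This works for all
$n_0,\dots,n_K$, whereas the proof in \cite{CM} takes them equal.
\end{enumerate}

Section~\ref{sec:method} recalls the estimator, Section~\ref{sec:theory} states
the results, and Section~\ref{sec:conclusion} lists some remaining questions.
The whole proof is in Appendix~\ref{app:proofs}, which uses no result of
\cite{CM}. Appendix~\ref{app:assumption} compares our design conditions with
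the original ones.

\medskip\noindent
\textbf{Positioning in the existing literature:}
The model, the estimator and the rate are due to \cite{CM}, whose proof is the
only one we know of. The model builds on varying-coefficient regression
\cite{HT}. Shrinking a small-sample regression toward a larger, biased one is
studied in \cite{COS}. A spacing term analogous to $(\gamma/K)^{2\beta}$ occurs
for functional data under a common design \cite{CY,CKP}.

Our tools are classical, and the simplification comes from how they are
combined. Bounding a local estimator conditionally on the design, through the
number of observations in its window, is standard; see \cite{Guerre} and
\cite[Proposition 1]{Gaiffas}. Computing inverse moments by integrating a
generating function goes back to \cite{CS}, and a first inverse binomial moment
is used in \cite{CM} on one of the three events. Viewing a quadratic penalty as
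additional observations is the mixed estimation of \cite{TG}. The fact that
inverse-covariance weighting tolerates unknown correlation is the principle
behind covariance intersection \cite{JU}. Finally, our lower bound, like that
of \cite{CM}, is Le Cam's two-point method with a rescaled bump
\cite[Chapter 2]{Tsybakov}. The difference is that we discard unfavorable
designs instead of averaging the divergence over them.

\medskip\noindent
\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms,
$\|x\|_A^2=x^\top Ax$, and $\|\xi\|_{L^2}=(\E\xi^2)^{1/2}$. The Loewner order
is $\preceq$, and $\bZ^+$ is the Moore--Penrose inverse of $\bZ$. Let
$\theta_0=\theta(u_0)$ and $\bar n=n/(K+1)$, where $K\ge1$. The smallest and
largest of the distances $|U_k-u_0|$, $1\le k\le K$, are $d_{(1)}$ and
$d_{(K)}$. The design $\Gamma$ consists of all identifiers and covariates. With
$l=\lfloor\beta\rfloor$, the class $\cH(\beta,L)$ consists of the $l$ times
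differentiable functions $g$ with
$|g^{(l)}(u)-g^{(l)}(u')|\le L|u-u'|^{\beta-l}$. For integer $\beta$, the
convention $l=\beta-1$ works equally well. Constants implied by $\lesssim$
depend only on $p$, the bandwidth constant $e_0$ and the constants in the
assumptions. They never depend on $K$, $\gamma$, $u_0$ or the sample sizes.

\section{Methodology}\label{sec:method}

We recall the procedure of \cite{CM}, with the uniform kernel and the sample
splitting adopted in its analysis. The target supplies two independent samples
of size $n_0$, indexed by $\cI_0$ and $\cI_0^*$, and source $k$ supplies a
sample indexed by $\cI_k$. Let $(\bX_0,\by_0)$ be the data in $\cI_0^*$, and put
\[
\hS_0=n_0^{-1}\bX_0^\top\bX_0,\qquad \lr=(\bX_0^\top\bX_0)^{-1}\bX_0^\top\by_0 .
\]

\noindent\underline{\textbf{Step I: Local polynomial pilot.}}
For a constant $e_0>0$, take
\begin{equation}\label{eq:h}
h=\med\big(h_0,d_{(1)},d_{(K)}\big),\qquad h_0=e_0(\gamma/n)^{1/(2\beta+1)}.
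\end{equation}
The \emph{window} consists of the observations $i\in\cI_k$, $0\le k\le K$, with
$|U_k-u_0|\le h$. Let $N$ be their number and $\by$ their response vector. Let
$\bZ$ have the corresponding rows
$(1,t_k,\dots,t_k^l/l!)\otimes X_{ki}^\top$, where $t_k=(U_k-u_0)/h$. The pilot
is the first block of the least squares fit:
\[
\dv=H\by,\qquad H=\bA_l\bZ^+,\qquad \bA_l=[I_p,\,0_{p\times lp}].
\]
This block is identifiable exactly when $H\bZ=\bA_l$. In that case set
$\Lambda=N\|H\|^2$, and otherwise set $\Lambda=\infty$. If $\bZ$ has full
column rank, then
\[
\Lambda=\big\|\bA_l(\bZ^\top\bZ/N)^{-1}\bA_l^\top\big\|,
\]
which is the quantity bounded in \cite[Assumption 3.2(c)]{CM}.

\medskip\noindent\underline{\textbf{Step II: Fine-tuning.}}
Given a positive definite matrix $Q$, define
\begin{equation}\label{eq:TL}
\tl=\argmin_{\alpha\in\mathbb R^p}\
n_0^{-1}\|\by_0-\bX_0\alpha\|^2+\|\alpha-\dv\|_Q^2 .
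\end{equation}
The penalty is calibrated by the target noise variance $\sigma^2(u_0)$ and the
error matrix of the pilot, through
\[
\tau=\sigma^2(u_0)/n_0,\qquad M=\E\big[(\dv-\theta_0)(\dv-\theta_0)^\top\big].
\]
As in \cite{CM}, we take $\tau>0$ and $M$ invertible, so that $\tau M^{-1}$ is
a legitimate penalty.

\section{Theoretical Analysis}\label{sec:theory}

The domains in \eqref{eq:model} are independent. Given $U_k$, the observations
in domain $k$ are i.i.d., with covariate law $P_{X\mid U}(\cdot\mid U_k)$.
Given $\Gamma$, the errors are independent and centered, with variances
$\sigma^2(U_k)$.

\begin{assumption}[Smoothness]\label{as:smooth}
Each coordinate of $\theta$ lies in $\cH(\beta,L)$. We denote the set of such
$\theta$ by $\Theta$.
\end{assumption}

\begin{assumption}[Data distribution]\label{as:data}
For positive constants $a_0',a_0,\bar\sigma,\lambda_0$:
\begin{enumerate}
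\item[(a)] $U_1,\dots,U_K$ are i.i.d.\ on an interval $\cU\ni u_0$, with density
between $a_0'/\gamma$ and $a_0/\gamma$, and $\|X_{ki}\|\le1$;
\item[(b)] $\sigma^2(u)\le\bar\sigma^2$ on $\cU$;
\item[(c)] $\|\Lambda\|_{L^2}\le\lambda_0^{-1}$ at the bandwidth \eqref{eq:h};
\item[(d)] $\E\|\hS_0^{-1}\|\le\lambda_0^{-1}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Source sizes]\label{as:size}
There is $b_0'>0$ such that $n_k\ge b_0'\bar n$ for $1\le k\le K$.
\end{assumption}

\noindent\textbf{Discussion of the assumptions:}
Part (a) is the setting of \cite{CM}, whose Appendix C.1 takes the support to
be an interval. It implies that $F(t)=\Pr(|U_1-u_0|\le t)$ satisfies
\begin{equation}\label{eq:ball}
1\wedge(a_0't/\gamma)\le F(t)\le 2a_0t/\gamma\qquad(t>0).
\end{equation}
Indeed, either $[u_0-t,u_0+t]$ covers $\cU$, or one of its halves lies in
$\cU$. Our proofs of the theorems use the density only through
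\eqref{eq:ball}. Part (b) follows from the fourth moment bound in \cite{CM},
and Assumption~\ref{as:size} is part of the balance condition there. Part (c)
is weaker than the original requirement that $\Lambda\le\lambda_0^{-1}$ almost
surely for all $h\ge d_{(1)}$.

Part (d) says that target-only least squares has risk $O(\tau)$, a fact that
\cite{CM} uses as standard. Listing it loses no generality. By
Proposition~\ref{prop:compare}, the original assumptions imply it at every
$u_0$ if $l\ge1$, and at almost every $u_0$ if $l=0$. At the remaining points
the original upper bound can fail (Remark~\ref{rem:d}).

We begin with the two inputs of the fine-tuning step.

\begin{proposition}\label{prop:pilot}
Under Assumptions~\ref{as:smooth}--\ref{as:size},
\[
\E\|\lr-\theta_0\|^2\lesssim n_0^{-1},\qquad \E\|\dv-\theta_0\|^2\lesssim R .
\]
\end{proposition}

The proof is in Appendix~\ref{pf:pilot}. The next theorem, which is the upper
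bound \cite[Theorem 3.6]{CM}, shows that fine-tuning achieves the better of the
two rates.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:size} hold. Suppose that $Q$, which
may depend on the data, satisfies
\begin{equation}\label{eq:Q}
\tfrac12\,\tau M^{-1}\preceq Q\preceq 2\,\tau M^{-1}
\end{equation}
almost surely. Then for every $A\succeq0$,
\[
\sup_{\theta\in\Theta}\E\|\tl-\theta(u_0)\|_A^2\lesssim\|A\|\,r .
\]
\end{theorem}

The proof, in Appendix~\ref{pf:upper}, rests on an inequality that holds for
each realization of the data. It therefore also covers estimated penalties and
reuse of the target sample, a case set aside in \cite[Remark 2.1]{CM}.

\begin{corollary}\label{cor:Q}
Along a sequence of problems, let Assumptions~\ref{as:smooth}--\ref{as:size}
hold with fixed constants, and let \eqref{eq:Q} hold with probability tending
to one. Then $\|\tl-\theta_0\|^2=O_p(r)$. This remains true if both steps use
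the same target sample, $\cI_0^*=\cI_0$.
\end{corollary}

See Appendix~\ref{pf:cor} for the proof. Our last result is the lower bound
\cite[Theorem 3.9]{CM}. As there, it is established with Gaussian errors.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:data}(a) hold, and let the errors be i.i.d.\
$\mathcal N(0,\sigma^2)$, independent of $\Gamma$, with $\sigma>0$. There is
$c=c(\beta,L,a_0,\sigma)>0$ such that for all $n_0,\dots,n_K\ge1$ and all
$A\succeq0$,
\[
\inf_{\hat\theta}\sup_{\theta\in\Theta}\E\|\hat\theta-\theta(u_0)\|_A^2\ge c\,\|A\|\,r .
\]
The infimum is over all estimators, which may use both target samples.
\end{theorem}

The proof is in Appendix~\ref{pf:lower}. Together, these results show that $r$
is the minimax rate and that $\tl$ attains it. Although \eqref{eq:Q} involves
the unknown $M$, the statement about the minimax rate needs no oracle. By
Proposition~\ref{prop:pilot}, one may use $\lr$ if $n_0^{-1}\le R$ and $\dv$
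otherwise.

\begin{remark}
Unequal sample sizes matter in Theorem~\ref{thm:lower}. If $n_0=\bar n$, as in
the proof in \cite{CM}, then bounding a minimum by a weighted geometric mean
gives
\[
n_0^{-1}\wedge(\gamma/K)^{2\beta}\le\big(\gamma/(Kn_0)\big)^{\frac{2\beta}{2\beta+1}}
\le2(\gamma/n)^{\frac{2\beta}{2\beta+1}}.
\]
In that case the term $(\gamma/K)^{2\beta}$ has no effect on the order of $r$.
It can dominate when $n_0\ll\bar n$, and Theorem~\ref{thm:lower} shows that it
is then necessary.
\end{remark}

\section{Conclusion and future work}\label{sec:conclusion}

The rate \eqref{eq:rate} has several phases, but one argument for each bound
handles all of them. We have treated the minimax theorem for the linear model,
and have not revisited the results of \cite{CM} on asymptotic normality or
generalized linear models. Two questions remain.
\begin{enumerate}
\item \textbf{Very small target samples.} If $l\ge1$ and the window contains a
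single source, the pilot reduces to target-only least squares. Hence
Assumption~\ref{as:data}(c), like its almost sure version, can fail when
$n_0\ll\bar n$. It would be useful to analyze a bandwidth that always includes
several sources.
\item \textbf{Estimated penalties.} Corollary~\ref{cor:Q} reduces the analysis
of an estimated penalty to checking \eqref{eq:Q}, which we have not done for
any particular estimator. This requires information on the bias of the pilot,
and it is natural to ask over which subsets of $\Theta$ it is possible.
\end{enumerate}

\appendix
\section{Proofs of main theorems}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:pilot}}\label{pf:pilot}

Given $\bX_0$, the estimator $\lr$ is unbiased with covariance
$\tau\hS_0^{-1}$. Its risk is therefore at most
$p\tau/\lambda_0\lesssim n_0^{-1}$.

For the pilot, let $\alpha$ stack the vectors $h^j\theta^{(j)}(u_0)$,
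$0\le j\le l$. Taylor's theorem and $\|X_{ki}\|\le1$ give
$\by=\bZ\alpha+b+\varepsilon$, where $b$ is a function of $\Gamma$ and
$\|b\|^2\le NpL^2h^{2\beta}$. Since $\Lambda<\infty$ almost surely, we have
$H\bZ\alpha=\theta_0$, so $\dv-\theta_0=Hb+H\varepsilon$. As $H$ has $p$ rows,
\[
\E\big[\|\dv-\theta_0\|^2\,\big|\,\Gamma\big]
\le\|H\|^2\big(\|b\|^2+p\bar\sigma^2\big)
\le p\Lambda\big(L^2h^{2\beta}+\bar\sigma^2N^{-1}\big).
\]
By Cauchy--Schwarz and Assumption~\ref{as:data}(c), it suffices to show that
$h^{2\beta}$ and $N^{-1}$ have $L^2$ norms $\lesssim R$.

Let $B$ be the number of sources within distance $h_0$ of $u_0$. Then
$B\sim\mathrm{Bin}(K,q)$ with $q=F(h_0)$. The window contains the nearest
source, because $h\ge d_{(1)}$. It also contains all $B$ sources just counted,
because $h\ge h_0\wedge d_{(K)}$. Thus, for every design,
\begin{equation}\label{eq:two}
h\le h_0\vee d_{(1)},\qquad N\ge b_0'\bar n\,(B\vee1)\ge b_0'\bar n\,(B+1)/2 .
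\end{equation}
By \eqref{eq:ball}, $\Pr(d_{(1)}>t)=(1-F(t))^K\le e^{-a_0'Kt/\gamma}$. So
$a_0'Kd_{(1)}/\gamma$ is stochastically dominated by a standard exponential
variable, and
\[
\|h^{2\beta}\|_{L^2}\lesssim h_0^{2\beta}+(\gamma/K)^{2\beta}\lesssim R .
\]
Next, $(B+1)^{-2}\le\frac{2}{(B+1)(B+2)}=2\int_0^1s(1-s)^B\,ds$, whence
\begin{equation}\label{eq:bin}
\E(B+1)^{-2}\le2\int_0^1s(1-qs)^K\,ds\le2\int_0^\infty se^{-Kqs}\,ds=\frac{2}{(Kq)^2}.
\end{equation}
Using \eqref{eq:two}, $K\bar n\ge n/2$ and \eqref{eq:ball}, we conclude that
\[
\|N^{-1}\|_{L^2}\lesssim\frac1{nq}\le\frac1n+\frac{\gamma}{a_0'nh_0}\lesssim R .
\]
This proves the proposition.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{pf:upper}

Up to an additive constant, the objective in \eqref{eq:TL} is
$J(\alpha)=\|\alpha-\lr\|_{\hS_0}^2+\|\alpha-\dv\|_Q^2$. Expanding this
quadratic about its minimizer gives Pythagoras' identity
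$J(\theta_0)=J(\tl)+\|\tl-\theta_0\|^2_{\hS_0+Q}$. Since $J\ge0$ and
$Q\preceq2\tau M^{-1}$,
\[
\|\tl-\theta_0\|_{\hS_0+Q}^2\le
V:=\|\lr-\theta_0\|_{\hS_0}^2+2\tau\|\dv-\theta_0\|_{M^{-1}}^2 .
\]
The matrix $\hS_0+Q$ dominates both $\hS_0$ and $\frac12\tau M^{-1}$. Therefore
\begin{equation}\label{eq:path}
\|\tl-\theta_0\|^2\le\Big(\|\hS_0^{-1}\|\wedge\frac{2\|M\|}{\tau}\Big)V .
\end{equation}
Given $\bX_0$, the first term of $V$ has mean
$\tr(\hS_0\,\tau\hS_0^{-1})=p\tau$. The second term is independent of $\bX_0$
and has mean $2\tau\tr(M^{-1}M)=2p\tau$. Hence $\E[V\mid\bX_0]=3p\tau$, and
\[
\E\|\tl-\theta_0\|_A^2\le3p\,\|A\|\,\Big(\frac{\tau}{\lambda_0}\wedge2\|M\|\Big).
\]
Finally, $\tau\le\bar\sigma^2/n_0$, and
$\|M\|\le\tr M=\E\|\dv-\theta_0\|^2\lesssim R$ by
Proposition~\ref{prop:pilot}, uniformly over $\Theta$.\qed

\subsection{Proof of Corollary~\ref{cor:Q}}\label{pf:cor}

Inequality \eqref{eq:path} holds on the event \eqref{eq:Q}. Neither this
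inequality nor the identity $\E V=3p\tau$ uses independence between the two
steps. Markov's inequality gives $V=O_p(\tau)$ and $\|\hS_0^{-1}\|=O_p(1)$. The
right side of \eqref{eq:path} is thus $O_p(\tau\wedge\|M\|)=O_p(r)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Put $w=1/(4a_0)$. Fix $\varphi\in\cH(\beta,L)$ that vanishes outside $[-w,w]$
and satisfies $|\varphi|\le1$ and $\varphi(0)>0$; a small multiple of a smooth
bump will do. Let $v$ be a unit vector with $\|v\|_A^2=\|A\|$, and set
\[
t=r^{1/(2\beta)},\qquad
\theta_\pm(u)=\pm\,t^\beta\varphi\Big(\frac{u-u_0}{t}\Big)v .
\]
This rescaling preserves the H\"older constant, so $\theta_\pm\in\Theta$.

Let $T=\sum_{k=1}^Kn_k\mathbf 1\{|U_k-u_0|\le wt\}$ count the source
observations under the bump. By \eqref{eq:ball},
$F(wt)\le1\wedge\frac{t}{2\gamma}$. The union bound gives
$\Pr(T>0)\le KF(wt)$, and Markov's inequality gives
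$\Pr(rT\ge2)\le rnF(wt)/2$. Hence
\begin{equation}\label{eq:few}
\Pr(rT\ge2)\le\frac12\min\Big\{\frac{Kt}{\gamma},\ \frac{nt^{2\beta+1}}{\gamma},\ nt^{2\beta}\Big\}\le\frac12 .
\end{equation}
The last inequality is just $t^{2\beta}\le R$: each entry of the minimum is at
most $1$ exactly when $t^{2\beta}$ is at most the corresponding term of $R$.

Fix a design with $rT<2$. Under $\theta_\pm$, the vector of all responses has
law $\mathcal N(\pm\mu,\sigma^2I)$, where $\|\mu\|^2\le r(2n_0+T)\le4$. The two
densities $f_\pm$ therefore satisfy
\[
\int f_+\wedge f_-=2\Phi(-\|\mu\|/\sigma)\ge2\Phi(-2/\sigma),
\]
where $\Phi$ is the standard normal distribution function. By the parallelogram
law, every $x\in\mathbb R^p$ satisfies
$\sum_\pm\|x-\theta_\pm(u_0)\|_A^2\ge2\|\theta_+(u_0)\|_A^2=2\varphi(0)^2\|A\|r$.
Taking $x=\hat\theta$ and integrating against $f_+\wedge f_-$ yields
\[
\sum_\pm\E_{\theta_\pm}\big[\|\hat\theta-\theta_\pm(u_0)\|_A^2\,\big|\,\Gamma\big]
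\ge4\varphi(0)^2\,\Phi(-2/\sigma)\,\|A\|\,r .
\]
The law of $\Gamma$ is the same under both hypotheses, and by \eqref{eq:few}
such designs have probability at least $1/2$. So one of the two risks is at
least $c\|A\|r$, with $c=\varphi(0)^2\Phi(-2/\sigma)$.\qed

\section{Discussion of Assumption~\ref{as:data}}\label{app:assumption}

Nothing in this appendix is used in Appendix~\ref{app:proofs}. We first show
that the design condition of \cite{CM} implies ours. We then show that the
moment conditions hold in cases where the almost sure condition does not.

\begin{proposition}\label{prop:compare}
Let Assumption~\ref{as:data}(a) hold. Suppose, as in \cite{CM}, that almost
surely $\Lambda\le\lambda_0^{-1}$ for all bandwidths $h\ge d_{(1)}$. Then part
(c) holds. Part (d) holds for every $u_0$ if $l\ge1$, and for almost every
$u_0$ if $l=0$.
\end{proposition}

\begin{proof}
Part (c) is immediate. For part (d) take $h=d_{(K)}$, so that $N=n$, and let
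$\delta>0$.

Suppose $l\ge1$. With positive probability the sources cluster so closely
around one point that $|t_k-s|\le\delta$ for all $k\ge1$, with a fixed sign
$s\in\{-1,1\}$. On this event, for every unit vector $v$ and
$\alpha=(v,-sv,0,\dots,0)$,
\[
1=\|H\bZ\alpha\|^2\le\frac{\|\bZ\alpha\|^2}{\lambda_0n}
\le\frac1{\lambda_0n}\Big(\sum_{i\in\cI_0}(X_{0i}^\top v)^2+n\delta^2\Big).
\]
The event is independent of the target covariates, and the two target samples
have the same law. Letting $\delta\downarrow0$ gives
$\hS_0\succeq\lambda_0(n/n_0)I\succeq\lambda_0I$ almost surely.

Suppose $l=0$, and let $x$ lie in the support of the target covariate law. For
almost every $u_0$, this support is contained in that of the marginal source
covariate law. Then, with positive probability, all covariates are within
$\delta$ of $x$. Since $\bZ^\top\bZ/n\succeq\lambda_0I$ almost surely, letting
$\delta\downarrow0$ gives $xx^\top\succeq\lambda_0I$. Again
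$\hS_0\succeq\lambda_0I$ almost surely.
\end{proof}

\begin{remark}\label{rem:d}
The exceptional points cannot be included when $l=0$. Take $\beta<1$,
$p=K=\gamma=1$, $n_0=n_1$ and $u_0=0$. Let $U_1$ be uniform on $[-1,1]$, let
$X=\mathbf 1\{U\ne0\}$ and $\theta(u)=L|u|^\beta$, and let the errors be
standard normal. The assumptions listed in \cite{CM} hold, with $\Lambda=2$.
For every $Q$, however, $\tl$ is the mean of the source responses. Its risk is
at least $L^2/(2\beta+1)$, which is not $O(n_0^{-1})$.
\end{remark}

Since $\|\hS_0\|\le1$, the proof above also shows that for $l\ge1$ the almost
sure condition forces $n_0\ge\lambda_0n$. Then $r$ has order $n_0^{-1}$, and
the sources do not improve the rate. The moment conditions carry no such
restriction. For instance, the next result covers equal sample sizes with
$\gamma\le n^{-1/(2\beta)}$, where $r=n_0^{-1}/(K+1)$.

\begin{proposition}
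Let Assumption~\ref{as:data}(a) hold, and let $\hS_k$ denote the average of
$X_{ki}X_{ki}^\top$ over a sample of size $n_k$ from domain $k$. Suppose that
$\E[\|\hS_k^{-1}\|^2\mid U_k]\le\kappa^2$ for $0\le k\le K$. Suppose also that
either $l=0$, or $b_0'\le n_k/\bar n\le b_0$ for $0\le k\le K$. Then parts (c)
and (d) hold with $\lambda_0$ independent of $K$, $\gamma$ and the sample
sizes.
\end{proposition}

\begin{proof}
Part (d) follows from Jensen's inequality. For part (c), consider weights $w_k$
on the domains in the window, depending only on the identifiers, such that
$\sum_kw_kP(U_k)=P(u_0)$ for every polynomial $P$ of degree at most $l$. Let
$G$ be the matrix that maps $\by$ to the $w$-weighted sum of the domainwise
least squares estimators. Then $G\bZ=\bA_l$, so $H=G\bZ\bZ^+$. Consequently
$H\bZ=\bA_l$ and $\|H\|^2\le\|GG^\top\|=\|\sum_kw_k^2\hS_k^{-1}/n_k\|$.
Minkowski's inequality, applied conditionally on the identifiers, gives
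\[
\|\Lambda\|_{L^2}\le\kappa\,\|D\|_{L^2},\qquad D=N\sum_kw_k^2/n_k .
\]
If $l=0$, the choice $w_k=n_k/N$ gives $D=1$.

Otherwise, cut $\cU\cap[u_0-h_0,u_0+h_0]$, which contains $B$ sources, into
$2l+1$ equal intervals. Let $B_0,\dots,B_l$ count the sources in the
odd-numbered intervals, and put $m=\min_jB_j$. Form $m$ disjoint groups, each
with one source from every odd-numbered interval. Lagrange interpolation at
$u_0$ from any group gives admissible weights of absolute value at most
$(2l+1)^l$. Average these $m$ weight vectors and the one that puts weight $1$
on the target. Their supports are disjoint, so
$\sum_kw_k^2\lesssim(m+1)^{-1}$. The window almost surely contains at most
$B+2$ domains, and hence
\[
D^2\lesssim\frac{(B+2)^2}{(m+1)^2}\le(B+2)^2\sum_{j=0}^l(B_j+1)^{-2}.
\]
Given $B$, each $B_j$ is binomial with $B$ trials and success probability at
least $a_0'/((2l+1)a_0)$. The calculation \eqref{eq:bin} now gives
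$\E[D^2\mid B]\lesssim1$ when $B\ge1$, and the same bound is clear when $B=0$.
\end{proof}

\end{document}
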